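# ON THE LIMITS OF TIGHTENING FORMULATIONS FOR THE PRECEDENCE CONSTRAINED ASYMMETRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

We study how large a formulation of the Precedence Constrained Asymmetric Traveling Salesman Problem (PCATSP) must be if its relaxation is to come within a factor $g$ of the optimum for all costs that satisfy the triangle inequality. The formulation may be linear or semidefinite, and may depend on the precedence relations in any way, but not on the costs. For every fixed $\varepsilon>0$, we show that some precedence order on $n$ cities, consisting of disjoint chains, forces size at least $n^{-1}\exp(\Omega(n/g^{2+\varepsilon}))$. Conversely, for $g\ge 23$, every order consisting of disjoint chains admits a linear formulation of size $n^{O(1)}\exp(O(n\log g/g^2))$. Hence any constant factor requires exponential size in the worst case, and no family of polynomial-size formulations guarantees a factor $n^{1/2-\varepsilon}$. The lower bounds use no complexity assumption.

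---

In the PCATSP, a salesman starts at a base city 1, visits each of the cities $2,\dots,n$ once, and returns. A partial order $\prec$ on $\{2,\dots,n\}$ is given, and $u$ must be visited before $v$ whenever $u\prec v$. Travel from $u$ to $v$ costs $c_{uv}$. We call the costs *metric* if they are nonnegative and satisfy the triangle inequality. They need not be symmetric. The least cost of a feasible tour is denoted by $Z_{IP}(c)$.

Sherali and Driscoll (2002) used the Reformulation-Linearization Technique (RLT) to tighten the Miller-Tucker-Zemlin model, both with and without precedence constraints. Their strategy is to strengthen the initial formulation before any solution procedure begins, and they suggested higher-order products and further valid inequalities as next steps. They also singled out one precedence structure for further study, namely several chains with no relations between them. Their instance esc25b has this structure, and neither of the two formulations they tested solved it. We ask how far the strategy can be taken on such instances.

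To make the question precise, fix $\prec$. A *formulation of size $N\ge1$* is a system in the arc variables $x_{uv}$ and any number of auxiliary variables. It consists of arbitrarily many linear equations, together with either $N$ linear inequalities or a linear matrix inequality of order $N$. The incidence vector of every feasible tour must extend to a solution. The system may depend on $\prec$, but not on $c$. Let $Z_R(c)$ be the infimum of $c\cdot x$ over its real solutions. The formulation has *gap at most $g$* if

$$Z_{IP}(c)\le g\,Z_R(c)\qquad\text{for all metric }c. \tag{1}$$

This definition covers the Sherali-Driscoll model and its extensions by additional variables, valid inequalities, higher RLT levels, or semidefinite constraints.

Without precedence constraints, a constant gap is available at size $O(n^3)$. The flow model of Wong (1980) implies all subtour elimination constraints. Their gap is bounded by a constant (Svensson et al. 2020), and in fact by 22 (Traub and Vygen 2022). Lower bounds on size, which go back to Yannakakis (1991), therefore concern factors close to one. Fiorini et al. (2015) and Lee et al. (2015) treated exact linear and semidefinite descriptions. Pelleriti and Pokutta (2026) proved that a factor of 1.0088 for the metric TSP requires size $\exp(\Omega(n))$. For the problem with precedence constraints, Charikar et al. (1997) gave inapproximability results under complexity assumptions. Armbruster et al. (2024) obtained a factor of $k+1/2+e^{-k}$ for $k$ chains and symmetric costs.

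We show that chains change the picture completely. Let $N(n,g)$ be the least $N$ such that every disjoint union of chains on $n$ cities has a formulation of size at most $N$ and gap at most $g$. Then, for every $\varepsilon>0$ and all $g\ge23$,

$$\Omega_\varepsilon\!\left(\frac{n}{g^{2+\varepsilon}}\right)-\ln n\;\le\;\ln N(n,g)\;\le\;O\!\left(\frac{n\ln g}{g^{2}}+\ln n\right). \tag{2}$$

The upper bound is attained by a linear formulation, while the lower bound holds for semidefinite ones as well. The lower bound follows from our main result, Proposition 7, which applies to any precedence order containing many long, mutually unrelated chains.

The proof follows the scheme of Lee et al. (2015). One approximates a semidefinite factor of the slack matrix by a square of low degree, and then applies a linear functional that is nonnegative on such squares. Exponential bounds of this kind were recently obtained by Pelleriti and Pokutta (2026), and in the work of Kothari and Lin and of OpenAI that they describe. The exponent in the bound of Pelleriti and Pokutta decreases with the fraction of violated constraints that must be certified. We cannot afford that loss, and so we prove the approximation statement that we need directly.

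Section 1 derives the upper bound. Section 2 contains the approximation statement, and §3 supplies the functional. In §4 we construct the routing instances, and §5 completes the lower bound. Section 6 offers concluding comments.

## 1. A FORMULATION FOR DISJOINT CHAINS

Suppose that $\prec$ is a disjoint union of chains, where an unconstrained city counts as a chain of length one. Fix an integer $h\ge1$. Call a chain *long* if it has more than $h$ cities. Give a long chain with $\ell$ cities the weight $\ln(\ell+1)$, and let $W$ be the total weight. Since $\ln(\ell+1)/\ell$ is decreasing,

$$W\le \frac{n\ln(h+1)}{h}. \tag{3}$$

Distribute the long chains among $h$ groups, always placing the next chain in a lightest group. Each group then has weight at most $W/h+\ln n$.

For each nonempty group $G$, form the usual dynamic programming network. A state records the visited prefix of each chain of $G$ and the current city. Source-sink paths correspond to the feasible tours on $G\cup\{1\}$, and there are $O(n^3e^{W/h})$ arcs. Such networks yield linear formulations as in Martin et al. (1990). Consider the following system.

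**PCATSP-DP($h$):**

(D1) The vector $x\ge0$ satisfies the assignment equations. For each city $v\neq1$, there is a unit flow from 1 to $v$ that is bounded by $x$ on every arc.

(D2) For each nonempty group $G$, there is a unit source-sink flow in its network. Let $x^G_{uv}$ be the total flow on transitions from city $u$ to city $v$.

(D3) For each such $G$ and each pair $(u,v)$, there is a flow $f^{G,uv}\ge0$ of value $x^G_{uv}$ from $u$ to $v$ in the complete digraph on all cities. These flows satisfy $\sum_{u,v}f^{G,uv}\le x$.

**Proposition 1.** *If $\prec$ is a disjoint union of chains, then PCATSP-DP($h$) is a linear formulation of size $O(n^5e^{W/h})$ and gap at most $23h$.*

**Proof.** A feasible tour satisfies (D1). It satisfies (D2) by way of its restriction to $G\cup\{1\}$, and (D3) by way of its segments between consecutive cities of that restriction. At most $n$ groups are nonempty, which gives the size bound.

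Now take any solution and any metric $c$. By (D3) and the triangle inequality, $c\cdot x^G\le c\cdot x$. By (D2), $x^G$ is a convex combination of feasible tours on $G\cup\{1\}$, so one of these costs at most $c\cdot x$. Condition (D1) implies the subtour elimination constraints. By Traub and Vygen (2022), some Hamiltonian circuit $H$, which may ignore precedence, costs at most $22\,c\cdot x$.

Traverse the group tours one after another. Then traverse $H$ a total of $h$ times, serving the $j$th city of every remaining chain during the $j$th traversal. Shortcutting gives a feasible tour of cost at most $23h\,c\cdot x$. □

## 2. APPROXIMATION OF SEMIDEFINITE FACTORS BY SQUARES

Write $[m]=\{1,\dots,m\}$. Let $\Sigma$ be a vector space over $\mathbb F_2$ with $w\ge2$ elements. A function on $\Sigma^m$ has a Fourier expansion in the characters $\chi_\alpha$, which take values $\pm1$. Let $|\alpha|$ be the number of coordinates $i\in[m]$ on which $\chi_\alpha$ depends. The *degree* of a function is the largest $|\alpha|$ in its expansion.

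All expectations are uniform, and $\|\cdot\|$ is the Frobenius norm. For a matrix-valued function $\Phi$, put $\|\Phi\|_s=(\mathbb E\|\Phi(z)\|^s)^{1/s}$.

Consider a function $G$ of an array $\xi=(\xi_{ij})\in\Sigma^{[m]\times[q]}$. A *selector* $\phi\in[q]^m$ picks one entry from each row, and defines

$$G_\phi(z)=\mathbb E\,[\,G(\xi)\mid \xi_{i,\phi_i}=z_i\ \text{for all } i\,],\qquad z\in\Sigma^m.$$

We will show that if $G$ is positive semidefinite and bounded, then some $G_\phi$ is very close to a square of low degree. We begin with a single coordinate.

**Proposition 2.** *Let $0<\gamma\le1$, $p=1+\gamma$, $\Lambda\ge1$, and $B=2\Lambda^2/\gamma$. Let $A(z)\succeq0$ for $z\in\Sigma$, and put $\bar A=\mathbb EA$. Let $J(z)$ be the block column whose blocks are $\Lambda^{-|\alpha|/2}\chi_\alpha(z)I$, one for each character of $\Sigma$. Then there is a matrix $A^\sharp\succeq0$ such that $A(z)=J(z)^{\mathsf T}A^\sharp J(z)$ for all $z$, and*

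$$\operatorname{tr}(A^\sharp)^p\le \operatorname{tr}\bar A^p+B\left(\mathbb E\operatorname{tr}A^p-\operatorname{tr}\bar A^p\right). \tag{4}$$

**Proof.** Expand $U(z)=A(z)^{1/2}=\sum_\alpha\chi_\alpha(z)U_\alpha$. Let $Q$ be the block row with blocks $\Lambda^{|\alpha|/2}U_\alpha$, and put $A^\sharp=Q^{\mathsf T}Q$. The required identity holds because $QJ(z)=U(z)$.

Put $X=\sum_{\alpha\ne0}U_\alpha^2$. Parseval's identity gives $\bar A=U_0^2+X$, so $0\preceq X\preceq\bar A$. The matrix $A^\sharp$ has the same nonzero eigenvalues as

$$QQ^{\mathsf T}=\bar A+(\Lambda-1)X\preceq\Lambda\bar A.$$

The map $M\mapsto\operatorname{tr}M^p$ is convex, and $M\mapsto M^\gamma$ is operator monotone. Therefore

$$\operatorname{tr}(A^\sharp)^p-\operatorname{tr}\bar A^p\le p(\Lambda-1)\operatorname{tr}\big[X(QQ^{\mathsf T})^\gamma\big]\le2\Lambda^2\operatorname{tr}(X\bar A^\gamma). \tag{5}$$

Next, for scalars $a,b\ge0$,

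$$a^p-b^p-pb^\gamma(a-b)\ge\gamma b^\gamma(\sqrt a-\sqrt b)^2. \tag{6}$$

This is clear for $b=0$. Otherwise scale to $b=1$, and use $a^p\ge a+\gamma a\ln a$ and $a\ln a\ge2a-2\sqrt a$.

Apply (6) to every eigenvalue $a$ of $A(z)$ and every eigenvalue $b$ of $\bar A$. Weight each inequality by the squared inner product of the corresponding unit eigenvectors, and sum. Upon averaging over $z$, the linear term vanishes, leaving

$$\mathbb E\operatorname{tr}A^p-\operatorname{tr}\bar A^p\ge\gamma\operatorname{tr}\big[\bar A^\gamma\,\mathbb E(U-\bar A^{1/2})^2\big]\ge\gamma\operatorname{tr}(\bar A^\gamma X).$$

The last step uses $\mathbb E(U-\bar A^{1/2})^2=X+(U_0-\bar A^{1/2})^2$. Together with (5), this proves (4). □

**Proposition 3.** *Let $1\le D\le m$ be integers, and put*

$$\theta=D/m,\qquad B=32e^4w^4\ln(ew/\theta),\qquad q=\lceil1+B\ln(B/\theta)\rceil. \tag{7}$$

*Let $G$ map $\Sigma^{[m]\times[q]}$ to $r\times r$ matrices with $0\preceq G\preceq I$. Then there are a selector $\phi$ and a matrix-valued function $P$ of degree at most $D$ such that*

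$$\|G_\phi-P^{\mathsf T}P\|_2\le3r\,2^{-D}. \tag{8}$$

**Proof.** Take $\Lambda=4e^2w^2$, $\gamma=1/\ln(ew/\theta)$, and $p=1+\gamma$, so that $B=2\Lambda^2/\gamma$. Let $J_i(z_1,\dots,z_i)$ be the block column with blocks $\Lambda^{-|\alpha|/2}\chi_\alpha(z_1,\dots,z_i)I_r$, indexed by the characters of $\Sigma^i$. Write $\xi_{>i}$ for the rows of $\xi$ after the $i$th.

We choose $\phi_1,\phi_2,\dots$ in turn, along with functions $M_i(\xi_{>i})\succeq0$ satisfying

$$\mathbb E[G\mid \xi_{1,\phi_1}=z_1,\dots,\xi_{i,\phi_i}=z_i,\ \xi_{>i}]=J_i^{\mathsf T}M_iJ_i,\qquad \mathbb E\operatorname{tr}M_i^p\le(1+\theta)^ir. \tag{9}$$

Start with $M_0=G$. Given $M_{i-1}$, define for $0\le j\le q$

$$M^{(j)}=\mathbb E[M_{i-1}\mid\xi_{i1},\dots,\xi_{ij},\xi_{>i}],\qquad a_j=\mathbb E\operatorname{tr}(M^{(j)})^p.$$

By convexity, $a_0\le\dots\le a_q=\mathbb E\operatorname{tr}M_{i-1}^p$.

Consider the choice $\phi_i=j$. Apply Proposition 2 to $M^{(j)}$ as a function of $\xi_{ij}$, with its other arguments fixed. Let $M_i$ be the average of the resulting matrices over $\xi_{i1},\dots,\xi_{i,j-1}$. The identity in (9) holds by linearity. By (4) and convexity,

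$$\mathbb E\operatorname{tr}M_i^p\le a_{j-1}+B(a_j-a_{j-1}).$$

If the right-hand side is at most $a_q$ for some $j$, choose that $j$. Otherwise $a_q-a_j\le(1-1/B)(a_q-a_{j-1})$ for every $j$. By (7), this gives $a_q-a_{q-1}\le\theta a_q/B$, and the choice $j=q$ yields the bound $(1+\theta)a_q$. This establishes (9).

Now put $V(z)=M_m^{1/2}J_m(z)$, so that $G_\phi=V^{\mathsf T}V$. Let $V_j$ be the part of $V$ with $|\alpha|=j$. Then $\|V_j\|_2^2=\Lambda^{-j}\operatorname{tr}(\Pi_jM_m)$, where $\Pi_j$ projects onto the blocks with $|\alpha|=j$. For $j>D$, the rank of $\Pi_j$ is at most $r\binom mjw^j\le r(ew/\theta)^j$. Hölder's inequality and (9) give

$$\|V_j\|_2^2\le\Lambda^{-j}\big(r(ew/\theta)^j\big)^{\gamma/p}\big(re^D\big)^{1/p}\le r(e^2/\Lambda)^j=r(2w)^{-2j}.$$

Bonami's inequality states that $\|f\|_4\le3^{s/2}\|f\|_2$ for a real polynomial $f$ of degree $s$ in independent uniform signs (see O'Donnell 2014, Chapter 9). The entries of $V_j$ have degree at most $j\log_2w$ in the bits of $z$. Applying the inequality to each entry, followed by Minkowski's inequality, gives

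$$\|V_j\|_4\le w^j\|V_j\|_2\le\sqrt r\,2^{-j}.$$

Hence $V_>=\sum_{j>D}V_j$ satisfies $\|V_>\|_4\le\sqrt r\,2^{-D}$. Take $P=V-V_>$. Then

$$G_\phi-P^{\mathsf T}P=V^{\mathsf T}V_>+V_>^{\mathsf T}V-V_>^{\mathsf T}V_>.$$

Since $\|V(z)\|^2=\operatorname{tr}G_\phi(z)\le r$ for every $z$, the bound (8) follows. □

**Remark 1.** The row length $q$ in (7) is polynomial in $w$ and $\ln(1/\theta)$. A dependence on $1/\theta$ itself would spoil the exponent of $g$ in (2).

## 3. A LOCALLY CONSISTENT PARITY SYSTEM

The next ingredient is a constraint system that is far from satisfiable, yet appears satisfiable to squares of low degree. The argument is that of Grigoriev (2001) and Schoenebeck (2008), applied to linear codes as in Tulsiani (2009). We include it because we need explicit constants and a regular structure.

Let $F\ge16$ be a power of two. Let $\Sigma\subseteq\mathbb F_2^F$ consist of the value tables of the affine functions on $\mathbb F_2^{\log_2F}$. It has $w=2F$ elements. Any three coordinates of a random element are independent and uniform, so every nonzero vector of $\Sigma^\perp$ has at least four nonzero entries. For an integer $D\ge1$, put

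$$d=2^{5F}D,\qquad m=2^{6F}D,\qquad\Gamma=2^F/(12F). \tag{10}$$

The system has binary variables indexed by $[F]\times[d]$, and constraints indexed by $[m]$. It is specified by maps $h_1,\dots,h_F:[m]\to[d]$, each exactly $2^F$-to-one, and vectors $b_1,\dots,b_m\in\mathbb F_2^F$. Constraint $i$ *reads* the variables $(l,h_l(i))$ for $l\in[F]$. It is satisfied if the vector that it reads lies in $b_i+\Sigma$.

An *overlap* is a triple $o=(i,i',l)$ with $i<i'$ and $h_l(i)=h_l(i')$. Let $\alpha(o)$ index the character $z\mapsto(-1)^{z_{il}+z_{i'l}}$ of $\Sigma^m$.

**Proposition 4.** *There are such a system and a function $Y$, from the characters of $\Sigma^m$ to $\{0,\pm1\}$, with the following properties.*

*(a) No assignment satisfies more than $m/\Gamma$ constraints.*

*(b) $Y(0)=1$, and $Y(\alpha(o))=(-1)^{b_{il}+b_{i'l}}$ for every overlap $o=(i,i',l)$.*

*(c) The matrix $\big(Y(\alpha+\alpha')\big)_{|\alpha|,|\alpha'|\le D}$ is positive semidefinite.*

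**Proof.** Choose the maps $h_l$ independently and uniformly among the $2^F$-to-one maps. Fix $s\le16D$ constraints, and reveal their $Fs$ readings one at a time. Each reading repeats an earlier variable with conditional probability at most $s2^F/(m-s)\le2s/d$. The probability that some $s$ constraints have more than $3s/2$ repeats is therefore at most

$$\binom ms2^{Fs}(2s/d)^{3s/2}\le\big(8\cdot4^F\sqrt{s/d}\big)^s\le8^{-s}.$$

These bounds sum to less than one. Fix maps for which every set of $s\le16D$ constraints has at most $3s/2$ repeats.

Next choose the $b_i$ independently and uniformly. The number of constraints satisfied by a given assignment is binomial with mean $2Fd$. By the Chernoff bound, it exceeds $12Fd=m/\Gamma$ with probability at most $2^{-12Fd}$. There are $2^{Fd}$ assignments, so we can fix $b$ satisfying (a).

An array $a\in\mathbb F_2^{[m]\times[F]}$ defines the character $z\mapsto(-1)^{\langle a,z\rangle}$ of $\Sigma^m$, whose index we denote by $[a]$. Thus $|[a]|$ counts the rows of $a$ outside $\Sigma^\perp$. Call $a$ *admissible* if it has at most $16D$ nonzero rows and

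$$\sum_{i:\,h_l(i)=j}a_{il}=0\qquad\text{for every variable }(l,j).$$

Suppose that an admissible $a$ has $s$ nonzero rows. Each nonzero entry corresponds to a variable read by at least two of these $s$ constraints. The number of such entries is at most twice the number of repeats, hence at most $3s$. So at most $3s/4$ of the nonzero rows lie in $\Sigma^\perp$, and

$$|[a]|\ge s/4. \tag{11}$$

If $|\alpha|\le2D$ and $\alpha=[a]$ for an admissible $a$, put $Y(\alpha)=(-1)^{\langle a,b\rangle}$. Otherwise put $Y(\alpha)=0$. By (11), such an array $a$ has at most $8D$ nonzero rows. It is unique, because the sum of two such arrays is admissible and defines the trivial character, and so vanishes by (11). Property (b) follows by taking the zero array, and the array with ones at $(i,l)$ and $(i',l)$.

Finally, let $|\alpha|,|\alpha'|,|\alpha''|\le D$, and suppose that $Y(\alpha+\alpha')$ and $Y(\alpha'+\alpha'')$ are nonzero. The sum of their arrays is admissible, so

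$$Y(\alpha+\alpha'')=Y(\alpha+\alpha')\,Y(\alpha'+\alpha'').$$

The matrix in (c) is therefore block diagonal, and each block is the outer product of a sign vector with itself. □

## 4. CONSTRUCTION OF THE ROUTING INSTANCES

Fix the system of Proposition 4. Let $q$ be given by (7) with $w=2F$ and $\theta=2^{-6F}$, so that $q=O(F^6)$. Let $t\ge1$ be an integer.

We will build one precedence order and a family of cost matrices. Moving forward along a fixed list of the cities will be free, except between certain conflicting cities, and all other moves will cost one. A cheap tour must then serve many chains in each forward pass, and the conflicts will prevent this.

The conflicts are modeled on the graph of Feige et al. (1996). They are amplified by a randomized product in the manner of Berman and Schnitger (1992). Covering such a graph by shifted copies of one independent set is a familiar device in coloring reductions (see Feige and Kilian 1998).

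**The tuples.** Put $L=\lceil16tmq(\Gamma q)^t\rceil$. There is a list of $L$ tuples $\tau\in([m]\times[q])^t$ such that the following hold for all $S_1,\dots,S_t\subseteq[m]\times[q]$.

(T1) If every $|S_\nu|=m$, then at least $L/(2q^t)$ listed tuples lie in $S_1\times\dots\times S_t$.

(T2) If every $|S_\nu|\le m/\Gamma$, then at most $6L/(\Gamma q)^t$ listed tuples lie in $S_1\times\dots\times S_t$.

To see this, choose the tuples independently and uniformly. For given sets, the Chernoff bounds give a failure probability of at most $e^{-2tmq}$, and there are only $2^{tmq}$ choices of the sets. Repeated tuples are treated as distinct entries of the list.

**The cities and their precedence order.** There is one chain $(\tau,v)$ for each listed tuple $\tau$ and each $v=(v_1,\dots,v_t)\in\Sigma^t$. The cities are arranged in $R=\lceil\Gamma^t\rceil\ge2$ *sweeps*. Each sweep has one *layer* for every choice of

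$$\nu\in[t],\qquad\text{an overlap }(i,i',l),\qquad j,j'\in[q]. \tag{12}$$

This layer contains one *left* city from each chain with $\tau_\nu=(i,j)$, and one *right* city from each chain with $\tau_\nu=(i',j')$.

Fix a *reference order* that starts with the base and proceeds sweep by sweep, and within a sweep layer by layer. In each layer, the left cities come before the right cities. The cities of each chain must be visited in reference order, and there are no other precedence constraints. The number of chains and their common length are

$$k_0=Lw^t,\qquad\ell_0=R\,t\,F(2^F-1)\,q. \tag{13}$$

**The costs.** There is a cost matrix $c^{\phi,\beta}$ for each selector $\phi\in[q]^m$ and each $\beta\in\Sigma^m$. The layer (12) is *active* if $j=\phi_i$ and $j'=\phi_{i'}$. In an active layer, the city of chain $(\tau,v)$ receives the binary label

$$(v_\nu+\beta_i+b_i)_l\ \text{ if it is a left city},\qquad(v_\nu+\beta_{i'}+b_{i'})_l\ \text{ if it is a right city}.$$

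Two cities *conflict* if they lie in the same active layer and have different labels. An arc costs zero if it goes forward in the reference order and its ends do not conflict. Every other arc costs one.

The zero-cost relation is transitive, because each layer is an interval of the reference order. Hence $c^{\phi,\beta}$ is metric.

**Proposition 5.** *For all $\phi$ and $\beta$, we have $Z_{IP}(c^{\phi,\beta})\ge\Gamma^t/13$.*

**Proof.** Take a feasible tour of cost $Z$. Its last arc costs one, and deleting the arcs of cost one splits it into $Z$ consecutive *passes*. By transitivity, no pass contains two conflicting cities.

Mark each chain $(\tau,0)$ for which every component of $\tau$ has the form $(i,\phi_i)$. By (T1), the number $K$ of marked chains is at least $L/(2q^t)$. Call a chain *intact* in a sweep if all of its cities in that sweep belong to one pass. The pass number never decreases along a chain, so each chain fails to be intact in at most $Z-1$ sweeps.

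Fix a sweep and a pass, and consider the marked chains whose cities in this sweep all lie in this pass. For $\nu\in[t]$, let $I_\nu$ be the set of all $i$ such that one of these chains has $\tau_\nu=(i,\phi_i)$. Suppose that $i,i'\in I_\nu$ form an overlap $(i,i',l)$. The two corresponding chains meet in an active layer without conflict, so

$$(\beta_i+b_i)_l=(\beta_{i'}+b_{i'})_l.$$

Consequently there is a single assignment under which each constraint $i\in I_\nu$ reads $\beta_i+b_i$, and is therefore satisfied. Proposition 4(a) gives $|I_\nu|\le m/\Gamma$. By (T2), the number of chains under consideration is at most $6L/(\Gamma q)^t\le12K/\Gamma^t$.

Now count the pairs consisting of a marked chain and a sweep, according to whether the chain is intact. This gives

$$KR\le K(Z-1)+RZ\cdot12K/\Gamma^t.$$

Since $R\ge\Gamma^t$, it follows that $1\le13Z/\Gamma^t$. □

We next exhibit feasible tours, chosen independently of the costs, whose costs have low degree.

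**Proposition 6.** *There are feasible tours $T(\xi)$, for $\xi\in\Sigma^{[m]\times[q]}$, and coefficients $\lambda_o(\phi)\ge0$ such that, for all $\phi$, $\beta$, and $\xi$,*

$$c^{\phi,\beta}(T(\xi))=w^t+\sum_{o=(i,i',l)}\lambda_o(\phi)\,\mathbf 1\big[(z_i+\beta_i+b_i)_l\ne(z_{i'}+\beta_{i'}+b_{i'})_l\big], \tag{14}$$

*where $z_i=\xi_{i,\phi_i}$ and the sum runs over the overlaps.*

**Proof.** Give chain $(\tau,v)$ the color $\kappa\in\Sigma^t$ defined by $\kappa_\nu=v_\nu+\xi_{\tau_\nu}$. For each listed $\tau$, exactly one chain has each color. The tour $T(\xi)$ treats the colors one after another, visiting all cities of a color in reference order. It is feasible.

The first arc is free. Each change of color goes from the last sweep back to the first, and costs one. So does the final return to the base. These arcs contribute $w^t$.

Within a color $\kappa$, only arcs inside active layers can have nonzero cost. In the active layer (12), all left cities of color $\kappa$ have the label $(\kappa_\nu+z_i+\beta_i+b_i)_l$, and all right cities have the label $(\kappa_\nu+z_{i'}+\beta_{i'}+b_{i'})_l$. If one side of the layer is empty, the layer contributes nothing. Otherwise each of the $w^t$ colors crosses once from left to right, at a cost equal to the indicator in (14). Which layers are active and have two nonempty sides depends only on $\phi$. □

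## 5. THE LOWER BOUND

We use two published results. Suppose that a formulation of size $N$ satisfies $Z_R(c)\ge\zeta$ for every $c$ in a finite family, and put $r=N+1$.

The first result is the factorization theorem (Yannakakis 1991, Gouveia et al. 2013, and in this form Braun et al. 2019). It provides positive semidefinite $r\times r$ matrices $H_c$ and $G_T$ such that

$$c(T)-\zeta=\operatorname{tr}(H_cG_T) \tag{15}$$

for every $c$ in the family and every feasible tour $T$.

The second is the rescaling theorem of Briët et al. (2015). If all the numbers (15) are at most $\Delta$, then the factors can be chosen with eigenvalues at most $\sqrt{r\Delta}$. After multiplying by scalars, we may thus assume that

$$G_T\preceq I,\qquad H_c\preceq r\Delta I. \tag{16}$$

Call disjoint chains *mutually unrelated* if no city of one is comparable with a city of another.

**Proposition 7.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $g\ge1$, and let $\prec$ be any precedence order on $n$ cities that contains $k\geq 1$ mutually unrelated chains, each with at least $Cg^{1+\varepsilon}$ cities. Then every linear or semidefinite formulation for $\prec$ of size $N$ and gap at most $g$ satisfies*

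$$\ln(nN)\ge\frac{k}{Cg^{1+\varepsilon}}. \tag{17}$$

**Proof.** *Choice of parameters.* The numbers $w$ and $q$ grow polynomially with $F$, whereas $\Gamma$ grows exponentially. Fix $F$, depending only on $\varepsilon$, such that

$$\Gamma/w\ge2\qquad\text{and}\qquad2\Gamma qw\le(\Gamma/w)^{1+\varepsilon}.$$

Let $t$ be the least integer with $(\Gamma/w)^t\ge26g$. Then $t(\Gamma qw)^t\le(2\Gamma qw)^t=O_\varepsilon(g^{1+\varepsilon})$. By (10) and (13), there is a constant $C_1\ge1$, depending only on $\varepsilon$, such that

$$k_0\le C_1Dg^{1+\varepsilon},\qquad\ell_0\le C_1g^{1+\varepsilon}.$$

Take $C=18C_1$ and $D=\lfloor k/(C_1g^{1+\varepsilon})\rfloor$. If $D=0$, then (17) holds because $nN\ge2$. So assume that $D\ge1$.

*Embedding.* Select $\ell_0$ cities from each of $k_0$ of the given chains. Call these cities *special*, and identify them with the cities of §4. We place each remaining city at the location of a special city or of the base, as follows.

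- A city with no special predecessor is placed at the base, and called *initial*.
- A city with a special predecessor but no special successor is placed at the base, and called *final*.
- A city with both is placed at its last special predecessor. This is well defined, since all its special predecessors and successors lie in one chain.

Let the cost between two cities be the cost between their locations, and zero if the locations coincide. These costs are metric, with values in $\{0,1\}$. Proposition 5 remains true by shortcutting.

Extend $T(\xi)$ by visiting the initial cities first and the final cities last. Visit each other new city in a batch immediately after the special city at its location. Order each batch, including the initial and final ones, consistently with $\prec$.

The initial cities are closed under taking predecessors, and the final cities under taking successors. Among the other cities, $u\prec u'$ implies that the location of $u$ equals or precedes that of $u'$. The extended tour is therefore feasible. Its cost is unchanged, so (14) remains true as well.

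*Factorization.* By (1) and Proposition 5,

$$Z_R(c^{\phi,\beta})\ge\frac{\Gamma^t}{13g}\ge2w^t\ge w^t+1.$$

Apply (15) and (16) with $\zeta=w^t+1$ and $\Delta=n$. Write $H_{\phi,\beta}$ for the factor of $c^{\phi,\beta}$, and put $G(\xi)=G_{T(\xi)}$. The function $G$ does not depend on $\phi$ or $\beta$. Let $\phi$ and $P$ be given by Proposition 3, and put $E=G_\phi-P^{\mathsf T}P$.

For this selector, (14) shows that $c^{\phi,\beta}(T(\xi))-\zeta$ is a function $s_\beta(z)$ of the selected entries alone. Averaging (15) over the other entries gives

$$s_\beta(z)=\operatorname{tr}\big(H_{\phi,\beta}\,G_\phi(z)\big). \tag{18}$$

*Separation.* For a scalar- or matrix-valued function $\Phi=\sum_\alpha\hat\Phi(\alpha)\chi_\alpha$ on $\Sigma^m$, define

$$\mathcal L_\beta\Phi=\sum_\alpha Y(\alpha)\chi_\alpha(\beta)\hat\Phi(\alpha).$$

The indicator in (14) equals

$$\tfrac12\big(1-(-1)^{b_{il}+b_{i'l}}\chi_{\alpha(o)}(\beta)\chi_{\alpha(o)}(z)\big).$$

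By Proposition 4(b), $\mathcal L_\beta$ sends this function to zero and fixes constants. Hence $\mathcal L_\beta s_\beta=-1$. On the other hand, Proposition 4(c) gives

$$\mathcal L_\beta(P^{\mathsf T}P)=\sum_{|\alpha|,|\alpha'|\le D}Y(\alpha+\alpha')\big(\chi_\alpha(\beta)\hat P(\alpha)\big)^{\mathsf T}\big(\chi_{\alpha'}(\beta)\hat P(\alpha')\big)\succeq0.$$

It remains to control the error, which is the purpose of the shift $\beta$. Since $|Y|\le1$, Parseval's identity gives $\mathbb E_\beta\|\mathcal L_\beta E\|^2\le\|E\|_2^2$. By (8), some $\beta$ has $\|\mathcal L_\beta E\|\le3r2^{-D}$. Also, (16) gives $\|H_{\phi,\beta}\|\le nr^{3/2}$. Applying $\mathcal L_\beta$ to (18), we obtain

$$-1\ge\operatorname{tr}(H_{\phi,\beta}\,\mathcal L_\beta E)\ge-3nr^{5/2}2^{-D}.$$

Thus $2^D\le3n(N+1)^{5/2}\le(nN)^6$. Since $D\ge k/(2C_1g^{1+\varepsilon})$, this proves (17). □

**Proposition 8.** *For every $\varepsilon>0$ and all $n\ge2$, the lower bound in (2) holds for all $g\ge1$. The upper bound holds for all $g\ge23$, and is attained by linear formulations.*

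**Proof.** The upper bound follows from Proposition 1 and (3), with $h=\lfloor g/23\rfloor$.

For the lower bound, let $C$ be the constant of Proposition 7 for $\varepsilon/2$. Put $\ell=\lceil Cg^{1+\varepsilon/2}\rceil$ and $k=\lfloor(n-1)/\ell\rfloor$. Take $k$ chains of length $\ell$, and leave the other cities unconstrained. If $k\ge1$, then $k\ge n/(2\ell)$, and (17) gives

$$\ln(nN)\ge\frac{n}{4C^2g^{2+\varepsilon}}.$$

If $k=0$, then $n\le\ell$, and the same inequality follows from $nN\ge2$. □

**Remark 2.** For constant $g$, the worst-case size is $\exp(\Omega(n))$. For $g=n^{1/2-\delta}$ with fixed $0<\delta<1/2$, taking $\varepsilon=2\delta$ gives size $\exp(\Omega(n^\delta))$. In the other direction, PCATSP-DP($\lceil\sqrt n\,\rceil$) has polynomial size and gap $O(\sqrt n)$ on every disjoint union of chains.

**Remark 3.** The zero costs are not essential. Equations do not count toward size, so we may assume that a formulation includes $\sum x_{uv}=n$. Adding $\delta>0$ to every arc cost preserves the triangle inequality, and adds $n\delta$ to both $Z_{IP}$ and $Z_R$. Letting $\delta\to0$ shows that a gap bound for strictly positive metric costs implies (1).

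## 6. CONCLUSIONS

For precedence orders made of disjoint chains, we have determined the worst-case size needed for a gap of $g$ as $\exp(n/g^{2+o(1)})$, up to factors polynomial in $n$, where $o(1)$ refers to growing $g$. In this sense, dynamic programming on groups of long chains, combined with subtour elimination for the short ones, is as effective as any linear or semidefinite formulation. In particular, no polynomial-size strengthening of the Sherali-Driscoll model, fixed before the costs are known, can guarantee a factor of $n^{1/2-\varepsilon}$. Without precedence constraints, cubic size already guarantees a constant factor.

These are worst-case statements about initial formulations. They do not limit cuts generated for a particular cost matrix, and the construction makes essential use of asymmetric costs. The lower bound applies to every order containing enough long, mutually unrelated chains, but the matching upper bound is proved only for disjoint unions of chains. Whether size $\exp(n^{1+o(1)}/g^2)$ suffices for arbitrary orders throughout the range $g\le\sqrt n$ is not settled here.
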